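\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Valence independent enumeration of maps on non-orientable surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a formula for the generating function of rooted maps with arbitrary vertex weights on each closed non-orientable surface. The weights enter only through the endpoints of the equilibrium measure, viewed as functions of the face weight. The coefficients in the formula are nonnegative and grow polynomially, which allows us to compute asymptotics on any fixed surface. We prove the Bender--Canfield--Gao asymptotic law for every set of allowed valences, finite or infinite, that contains a valence at least three. We also count maps with a prescribed list of valences in two regimes. In the first, the valences are bounded, at least three and of either parity, and each occurs in positive proportion. In the second, the valences are even and otherwise arbitrary. There we extend Tutte's slicings formula to every surface and find its asymptotics, with macroscopic vertices allowed.
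\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on maps on non-orientable surfaces}

A map is a connected graph embedded in a closed surface so that the faces are discs, taken up to homeomorphism. A root is a choice of a half-edge and one of its sides. A surface has type $g\in\{0,\frac12,1,\dots\}$ if its Euler characteristic is $2-2g$. Thus the projective plane has type $\frac12$, while the torus and the Klein bottle have type $1$.

Bender and Canfield \cite{BC} proved that the numbers of rooted maps with $n$ edges on the orientable and the non-orientable surface of type $g$ are asymptotic to
\begin{align}
\mathsf t_g\,n^{5(g-1)/2}\,12^n\qquad\text{and}\qquad \mathsf p_g\,n^{5(g-1)/2}\,12^n. \label{BC}
\end{align}
We set a constant equal to zero when its surface does not exist. A recursion for $\mathsf p_g$ was conjectured by Garoufalidis and Mari\~no \cite{GM} and proved by Carrell \cite{Car}.

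Gao found that the same constants govern several other families, among them triangulations and maps with certain restricted valences, and he put this forward as the general pattern \cite{Gao1,Gao2,Gao3}. Much of the pattern has been established on orientable surfaces. Chapuy \cite{Ch} treated finite sets of even valences, and Ercolani and Waters \cite{EW} treated regular maps. See also \cite{CDK} for the sphere and \cite{BGH} for Eulerian maps. On non-orientable surfaces there is a general bijection due to Bettinelli \cite{Bet}, and there are asymptotics for a fixed number of large vertices \cite{BeCh,Xu}. We know of no proof of the pattern there for a general set of valences, or for a long prescribed list of valences.

It is convenient to treat both kinds of surface together. Fix $b\ge0$, and let $\lambda_1,\dots,\lambda_N$ have density proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^{2/(1+b)}\prod_i e^{-\lambda_i^2/(2+2b)} .
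\]
For a list of valences $\mathbf d=(d_1,\dots,d_v)$ with sum $2n$, write the joint cumulant of the power sums $\sum_i\lambda_i^{d_1},\dots,\sum_i\lambda_i^{d_v}$ as
\begin{align}
(1+b)^{v-1}\sum_g\N_g(\mathbf d)\,N^{F},\qquad F=2-2g+n-v .
\end{align}
Then $\N_g(\mathbf d)$ is a polynomial in $b$ with nonnegative coefficients \cite{LC}. Put
\begin{align}
m_g=\sum_{v\ge1}\frac1{v!}\sum_{d_1,\dots,d_v}2n\,\N_g(\mathbf d)\,x^F\prod_i\frac{t_{d_i}}{d_i}.
\end{align}
By Wick's formula, $m_g$ counts rooted maps of type $g$ with weight $x$ per face and $t_d$ per $d$-valent vertex. It counts the orientable ones when $b=0$, and all of them when $b=1$ \cite{GJ,LC}. \emph{In each formula below, the non-orientable count is the value at $b=1$ minus the value at $b=0$.}

\subsection{Background on the equilibrium measure}

Let $V(\lambda)=\frac12\lambda^2-\sum_d t_d\lambda^d/d$. Its equilibrium measure of mass $x$ has density
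\[
\frac1{2\pi}h(\lambda)\sqrt{(\alpha_+-\lambda)(\lambda-\alpha_-)},\qquad \alpha_\pm=u\pm2\sqrt z .
\]
We regard these quantities as formal series in $t$, where $t_d$ has degree $d$. With
\[
\lambda=u+\sqrt z\,X,\qquad X=T+T^{-1},
\]
they are determined by the following equations \cite[Chapter 3]{Ey}.
\begin{align}
u&=\sum_d t_d\,[T^0]\lambda^{d-1},\qquad z=x+\sqrt z\sum_d t_d\,[T^1]\lambda^{d-1}, \label{uz}\\
h(\lambda)&=1-\sum_d t_d\sum_{i+j=d-2}\lambda^i\,\big([T^0]\lambda^j\big). \label{h}
\end{align}

Waters \cite{W} showed that $h$ can be written in terms of $u$, $z$ and their $x$-derivatives alone, and he called such formulas valence independent. His result can be put in the following recursive form. Write $h=\sum_k I_k(\lambda-\alpha_+)^k$, set $I_{-1}=0$, and let a dot denote $\partial_x$. Then
\begin{align}
I_0=\frac1{\sqrt z\,\dot\alpha_+},\qquad
(4k+2)\sqrt z\,\dot\alpha_+I_k=4\sqrt z\,\dot I_{k-1}+\dot I_{k-2}-\big((k-1)\dot\alpha_++\dot u\big)I_{k-1}. \label{Wat}
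\end{align}
This is the expansion at $\alpha_+$ of the standard identity $\partial_x(hR)=-2/R$, where $R=\sqrt{(\lambda-\alpha_+)(\lambda-\alpha_-)}$.

Waters used two Taylor coefficients at each endpoint to count maps on the torus. In \cite{EW}, every orientable surface is treated with finitely many derivatives of $u$ and $z$. For non-orientable surfaces we will use the whole function $h$.

\subsection{Results}

Define $G_j$, $L_j$ and $G^*_j$ by
\begin{align}
\frac1h=\sum_{j\in\Z}G_jT^j,\qquad -\log h=\sum_{j\in\Z}L_jT^j,\qquad G^*_j=G_{j-1}+\frac{2u}{\sqrt z}\,G_j+G_{j+1}.
\end{align}
They are valence independent by (\ref{Wat}).

\begin{theorem}\label{T1}
We have $m_{1/2}=b\,(z-x+2zL_2+2u\sqrt z\,L_1)$. For $g\ge1$ there are kernels $Q_{g,a}$, independent of $x$ and $t$, such that
\begin{align}
m_g=z^{2-2g}\sum_{a=0}^{2g}\ \sum_{\mathbf j\in\Z^{2g-1}}\ \sum_{\mathbf l\in\Z^a}Q_{g,a}(\mathbf j,\mathbf l)\;G^*_{j_1}G_{j_2}\cdots G_{j_{2g-1}}\,L_{l_1}\cdots L_{l_a}. \label{main}
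\end{align}
Their values are polynomials in $b$ with nonnegative coefficients, given by an explicit finite recursion. For a constant $C=C(g,b)$ they satisfy
\begin{align}
Q_{g,a}(\mathbf j,\mathbf l)\le C\,|l_1\cdots l_a|\,\|(\mathbf j,\mathbf l)\|^{6g-4-a}. \label{Qbound}
\end{align}
\end{theorem}

In the asymptotic results, $g$ and $b$ are fixed. The first of them establishes Gao's pattern.

\begin{theorem}\label{T2}
There are polynomials $\tau_g(b)$, with $\tau_g(0)=\mathsf t_g$ and $\tau_g(1)=\mathsf t_g+\mathsf p_g$, having the following property. Let $D$ be a finite or infinite set of positive integers with an element at least $3$. Let the weights $q_d$, $d\in D$, lie between two positive constants. Set $x=1$, $t_d=q_ds^d$ for $d\in D$, and $t_d=0$ otherwise. Let $s_c$ be the radius of convergence of $\alpha_+$ in $s$. Then, as $n\to\infty$ with $\gcd(D)$ dividing $2n$,
\begin{align}
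[s^{2n}]\,m_g=\gcd(D)\,\big(\tau_g(b)+o(1)\big)\,(\gamma n)^{5(g-1)/2}\,s_c^{-2n},\qquad
\gamma^5=\frac{-12\,h'(\alpha_+)}{z\,(u+\sqrt z)^5}\bigg|_{s=s_c}. \label{gao}
\end{align}
\end{theorem}

Next we prescribe the valences. Call the weights $q$ critical if $s_c=1$.

\begin{theorem}\label{T3}
Fix a finite set $D\subset\{3,4,\dots\}$ and $c>0$. Suppose $\mathbf d$ consists of $v_d\ge cn$ copies of each $d\in D$. Among critical weights there is a unique maximizer $q^*$ of $\prod q_d^{v_d}$. Uniformly in such $\mathbf d$ as $n\to\infty$,
\[
\frac{\N_g(\mathbf d)}{\N_0(\mathbf d)}=\Big(\frac{\sqrt\pi}2\,\tau_g(b)+o(1)\Big)\big(\gamma(q^*)\,n\big)^{5g/2}.
\]
\end{theorem}

For even valences we need neither a bound nor a condition on proportions. Let $\mathbf d=(2k_1,\dots,2k_v)$ with $k_1\ge k_2\ge\cdots$, and put $k_i=0$ for $i>v$. Tutte's formula \cite{Tu} and the relevant scale $\sigma$ are
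\begin{align}
\N_0(\mathbf d)=\frac{(n-1)!}{(n-v+2)!}\prod_{i=1}^v 2k_i\binom{2k_i-1}{k_i},\qquad \sigma^2=\sum_ik_i(k_i-1). \label{tutte}
\end{align}
Formula (\ref{slice}) in section 6 is an exact extension of (\ref{tutte}) to every surface. It has the following consequence.

\begin{theorem}\label{T4}
Let $g\ge\frac12$. Along any sequence of lists of even valences such that $\sigma\to\infty$ and $k_i/\sigma\to\vartheta_i$ for each $i\ge1$, the limit
\[
\Psi_g(\vartheta;b)=\lim\frac{\N_g(\mathbf d)}{\N_0(\mathbf d)\,\big((n-v)^2\sigma\big)^g}
\]
exists, is finite, and depends only on $g$, $\vartheta$ and $b$. If $k_1/\sigma\to0$, it equals $\frac{\sqrt\pi}{2}\,2^{3g/2}\,\tau_g(b)$.

For every list of even valences with $\sigma\ge\sigma_0(g)$, the non-orientable count $\N_g|_{b=1}-\N_g|_{b=0}$ lies between two positive multiples of $\N_0(\mathbf d)\big((n-v)^2\sigma\big)^g$. The multiples depend only on $g$.
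\end{theorem}

Finally, finitely many derivatives do not suffice when the Euler characteristic is odd.

\begin{corollary}\label{C1}
Let $2g$ be odd and $b=1$. There is no formula $m_g=\Phi(x,u,z,\dots,\partial_x^Ku,\partial_x^Kz)$, valid for all polynomial potentials, in which $\Phi$ is differentiable at the Gaussian values of its arguments.
\end{corollary}

The loop equations that we use, and their solution by contour integrals, are known \cite{CE,BG,CDO}. Low order terms were expressed through the zeros of $h$ in \cite{BMS}. For $t=0$ and $b=0$, our recursion is a form of Norbury's lattice point recursion \cite{Nor}. What Theorem \ref{T1} adds is a set of nonnegative kernels of controlled growth which do not depend on the number of zeros of $h$. The factors $G_j$ play the role of the labelled chains in the bijective approach \cite{Ch,Bet}. The parameters $\sigma$ and $\vartheta$ are familiar from random trees and planar maps with given degrees \cite{CP,Mar}. Our statements include $b=0$, but our claim of novelty concerns the non-orientable case. We do not treat prescribed lists containing odd valences outside the range of Theorem \ref{T3}.

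\subsection{Examples}

Put $\Omega_p=\one_{p\text{ even}}+pL_p$. For $g=1$, formula (\ref{main}) reads
\begin{align}
m_1=\sum_{j\ge1}G_j^*\bigg((1+b)\,\frac{j^2-1}8\,\one_{j\text{ odd}}
+b^2\!\!\sum_{\substack{p+q<j\\ p+q+j\text{ odd}}}\!\!\Omega_p\Omega_q
+b^2j\sum_{\substack{p<j\\ p+j\text{ odd}}}\Omega_p\bigg),
\end{align}
where $p,q\ge1$. For cubic maps with two vertices and $b=1$, our formulas give $9$ rooted maps of type $\frac12$ and $7$ of type $1$.

The first constants are
\[
\tau_0=\frac2{\sqrt\pi},\qquad \tau_{1/2}=\frac{-2\sqrt6\;b}{\Gamma(-1/4)},\qquad \tau_1=\frac{1+b+11b^2}{24}.
\]
So maps on the Klein bottle outnumber maps on the torus twelve to one in the limits of Theorems \ref{T2} and \ref{T3}. The same holds in Theorem \ref{T4} when $k_1/\sigma\to0$. For a single large vertex the ratio is six to one.

For $D=\{3\}$ and $D=\{4\}$, formula (\ref{gao}) gives $\gamma^5=2/81$ and $\gamma^5=1/2$.

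\section{Calculation of the correlators from loop equations}

We write the loop equations for polynomial test functions in section 2.1, and we solve them in the Chebyshev basis in section 2.2.

\subsection{Loop equations}

Define symmetric multilinear forms on polynomials by
\[
w_{g,r}(\lambda^{l_1},\dots,\lambda^{l_r})=\sum_{v\ge0}\frac1{v!}\sum_{d_1,\dots,d_v}\N_g(\mathbf l,\mathbf d)\,x^F\prod_i\frac{t_{d_i}}{d_i},
\]
where $F$ refers to the list $(\mathbf l,\mathbf d)$. We have $w_{0,1}(1)=x$, and every other form vanishes if one argument is constant. Forms of negative type are zero.

Let $\Delta\xi$ be the divided difference of a polynomial $\xi$, viewed as an element of the tensor square. Integrate by parts along the vector field $\sum_i\xi(\lambda_i)\partial_{\lambda_i}$ and take cumulants. For a list $I$ of $r-1$ polynomials, this gives the loop equation \cite{CE,LC}
\begin{align}
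w_{g,r}(\xi V',I)={}&(1+b)\,w_{g-1,r+1}(\Delta\xi,I)
+\sum_{\substack{g_1+g_2=g\\ I_1\sqcup I_2=I}}\big(w_{g_1}(\cdot,I_1)\otimes w_{g_2}(\cdot,I_2)\big)(\Delta\xi)\nonumber\\
&+b\,w_{g-1/2,r}(\xi',I)+\sum_{f\in I}w_{g,r-1}(\xi f',I\setminus f). \label{loop}
\end{align}
The case $t=0$, $\xi=\lambda$ says that $\N_g(2,\mathbf d)=2n\,\N_g(\mathbf d)$. Therefore
\begin{align}
m_g=w_{g,1}(\lambda^2)-x^2\,\one_{g=0}-bx\,\one_{g=1/2}. \label{root}
\end{align}

We also use the planar solution \cite[Chapter 3]{Ey}:
\[
\sum_{l\ge0} w_{0,1}(\lambda^l)\lambda^{-l-1}=\tfrac12(V'-hR),\qquad R=\sqrt z\,(T-T^{-1}).
\]
Equivalently, $w_{0,1}(f)=z\langle fh\rangle_{\rm sc}$, where $\langle\cdot\rangle_{\rm sc}$ averages $X$ over the semicircle law on $[-2,2]$.

\subsection{Solution in the Chebyshev basis}

Let $C_k=T^k+T^{-k}$ and $S_k=(T^k-T^{-k})/(T-T^{-1})$. These are polynomials in $X$, and in this subsection primes and $\Delta$ acting on them refer to $X$. We have $C_k'=kS_k$, and the $S_k$ with $k\ge1$ are orthonormal for $\langle\cdot\rangle_{\rm sc}$.

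For $k\ge0$ and $l,p,q\ge1$, define
\[
\mathsf A(k;p,q)=\tfrac12(k-p-q)_+,\qquad \mathsf B(k;p)=\tfrac14(k^2-p^2)_+,\qquad
\mathsf C(k;l,p)=l\,\min\big(k,\,l,\,\tfrac{k+l-p}2\big)_+
\]
when the sum of the arguments is even. Set them equal to zero when it is odd. Extend them to odd functions of $k\in\Z$.

\begin{lemma}\label{cheb}
For $k\in\Z$ and $l\ge1$, up to terms in which a tensor factor is constant,
\[
\Delta S_k=\sum_{p,q}\mathsf A(k;p,q)\,C_p\otimes C_q,\qquad S_k'=\sum_p\mathsf B(k;p)\,C_p,\qquad S_kC_l'=\sum_p\mathsf C(k;l,p)\,C_p .
\]
\end{lemma}
\begin{proof}
Both sides are odd in $k$, so let $k\ge1$. Then $S_k=T^{k-1}+T^{k-3}+\dots+T^{1-k}$. The generating function $\sum_k S_k\zeta^k=\zeta/(1-X\zeta+\zeta^2)$ gives $\Delta S_k=\sum_{i=1}^{k-1}S_i\otimes S_{k-i}$. The first and third formulas follow by counting monomials. The second follows by induction from $S_{k+1}'-S_{k-1}'=kS_k$.
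\end{proof}

Write $\chi=2g-2+r$. For positive integers $k_i$, put
\[
\omega_{g,r}(k_1,\dots,k_r)=z^{\chi}\,w_{g,r}(C_{k_1},\dots,C_{k_r}).
\]

\begin{lemma}\label{rec}
We have
\begin{align}
\omega_{0,2}(k,l)=l\,\one_{k=l},\qquad \omega_{1/2,1}(k)=b\,(\one_{k\text{ even}}+kL_k). \label{base}
\end{align}
For $\chi\ge1$ we have
\begin{align}
\omega_{g,r}(k,I)=\sum_{j\in\Z}G_j\bigg\{&\sum_{p,q}\mathsf A(k+j;p,q)\Big[(1+b)\,\omega_{g-1,r+1}(p,q,I)+{\sum}'\omega_{g_1}(p,I_1)\,\omega_{g_2}(q,I_2)\Big]\nonumber\\
&+b\sum_p\mathsf B(k+j;p)\,\omega_{g-1/2,r}(p,I)+\sum_{l\in I}\sum_p\mathsf C(k+j;l,p)\,\omega_{g,r-1}(p,I\setminus l)\bigg\}. \label{recursion}
\end{align}
Here ${\sum}'$ is the splitting sum in (\ref{loop}) without the two terms containing $w_{0,1}$.
\end{lemma}
\begin{proof}
Suppose $(g,r)\ne(0,1)$, and move those two terms to the left of (\ref{loop}). By the planar solution, the left side becomes $w_{g,r}([\xi hR]_+,I)$, where $[\cdot]_+$ is the polynomial part at $\lambda=\infty$. Choose
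\[
\xi=\frac{S_k}h=\sum_{j\in\Z}G_jS_{k+j}.
\]
This is allowed because each coefficient of $\xi$ in $t$ is a polynomial. Then $[\xi hR]_+=\sqrt z\,C_k$. Each term on the right contains one derivative or divided difference in $\lambda$, which contributes $z^{-1/2}$. For $\chi\ge1$ no $w_{0,1}$ remains on the right, so constants may be dropped. Lemma \ref{cheb} now gives (\ref{recursion}).

For $\chi=0$ the right side has a single term. We obtain $\omega_{0,2}(k,l)=l\langle S_kS_l\rangle_{\rm sc}$ and
\[
\omega_{1/2,1}(k)=b\,\big\langle h\,\partial_X(S_k/h)\big\rangle_{\rm sc}=b\,\langle S_k'\rangle_{\rm sc}+b\sum_{l\ge1}lL_l\langle S_kS_l\rangle_{\rm sc}.
\]
Since $S_k'=(k-1)S_{k-1}+(k-3)S_{k-3}+\cdots$, this proves (\ref{base}).
\end{proof}

\section{Formula for $m_g$, general potential}

We iterate (\ref{recursion}) and separate the factors that depend on the potential from those that do not. We also find the scaling limit of the latter.

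\subsection{Kernels for the correlators}

\begin{lemma}\label{ker}
For $\chi\ge1$ there are kernels $P=P_{g,r,a}$, independent of $x$ and $t$, such that
\[
\omega_{g,r}(\mathbf k)=\sum_{a=0}^{2g}\sum_{\mathbf j\in\Z^\chi}\sum_{\mathbf l\in\Z_{>0}^a}P_{g,r,a}(\mathbf k,\mathbf j,\mathbf l)\prod_iG_{j_i}\prod_il_iL_{l_i}.
\]
With $e=3\chi-a$, they have the following properties.
\begin{enumerate}
\item[(i)] Their values are polynomials in $b$ with nonnegative coefficients, and they vanish unless the sum of all arguments is even.
\item[(ii)] $P(\mathbf y)\le C\|\mathbf y\|^e$.
\item[(iii)] There is a continuous function $P^\infty$, homogeneous of degree $e$, such that $\eta^eP(\mathbf y_\eta)\to P^\infty(\mathbf y)$ whenever $\eta\downarrow0$, $\eta\mathbf y_\eta\to\mathbf y$, and $\mathbf y_\eta$ has even sum.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $G_j=G_{-j}$, we may replace $\mathsf A(k+j;\cdot)$ in (\ref{recursion}) by
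\begin{align}
\tfrac12\big(\mathsf A(k+j;\cdot)+\mathsf A(k-j;\cdot)\big)=\tfrac12\big(\mathsf A(j+k;\cdot)-\mathsf A(j-k;\cdot)\big). \label{sym}
\end{align}
We do the same for $\mathsf B$ and $\mathsf C$. Each of the three is nondecreasing in its first argument along a parity class. Hence the new coefficients are nonnegative.

Define $P$ by induction on $\chi$. Substitute the lower kernels and (\ref{base}) into the symmetrized recursion, call the new index $j_1$, and sum over $p$ and $q$. In this substitution we write the last term of (\ref{base}) as $b\sum_l\one_{k=l}\,lL_l$.

In each resulting term, every factor requires its own arguments to have even sum. Each summation index $p$ or $q$ occurs in exactly two factors. This proves (i).

The indices $p,q$ are at most $C\|\mathbf y\|$. The coefficient $\mathsf A$ has degree one and comes with two summations. The coefficients $\mathsf B$ and $\mathsf C$ have degree two and come with one summation. So each step adds three to the degree. A factor $\omega_{0,2}$ removes one summation and supplies a linear factor. A factor $lL_l$ taken from (\ref{base}) removes one summation and increases $a$ by one. This proves (ii).

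Now suppose the external arguments have even sum. Then the parity condition on $\mathsf A$, $\mathsf B$ or $\mathsf C$ follows from the conditions on the other factors. The summation indices that remain run over a coset of a lattice, and this lattice depends only on the term. After scaling, each term is a Riemann sum over a bounded region. Its integrand converges uniformly to a continuous function, by the induction hypothesis. The limit does not depend on the coset, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We have $\lambda^2=u^2+2z+2u\sqrt z\,C_1+zC_2$. Hence for $g\ge\frac12$,
\[
w_{g,1}(\lambda^2)=z^{2-2g}\Big(\omega_{g,1}(2)+\frac{2u}{\sqrt z}\,\omega_{g,1}(1)\Big).
\]
Together with (\ref{root}) and (\ref{base}), this gives $m_{1/2}$. For $g\ge1$, set
\[
Q_{g,a}(\mathbf j,\mathbf l)=P_{g,1,a}(1,\mathbf j,|l_1|,\dots,|l_a|)\prod_i\frac{|l_i|}2,
\]
which we take to be zero if some $l_i=0$. The value of (\ref{sym}) at $(k,j)=(2,j)$ is the sum of its values at $(1,j+1)$ and $(1,j-1)$. Formula (\ref{main}) follows.

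At $k=1$, subject to parity, the symmetrized coefficients $\mathsf A$ and $\mathsf B$ equal
\begin{align}
\tfrac12\one_{p+q<|j|}\qquad\text{and}\qquad\tfrac12|j|\,\one_{p<|j|}. \label{k1}
\end{align}
There is no $\mathsf C$ term since $r=1$. The last step of the recursion therefore adds two to the degree instead of three. This proves (\ref{Qbound}). \qed

\subsection{Scaling limit of the kernels}

\begin{lemma}\label{Qlim}
Let $g\ge1$. The kernel $Q_{g,a}$ vanishes unless its arguments have odd sum. On such arguments it has a scaling limit $Q^\infty_{g,a}$ of degree $6g-4$, in the sense of Lemma \ref{ker}(iii). The only exception is that, for $g=1$, convergence and continuity may fail at nonzero points with $|j_1|=\sum_i|l_i|$.

The coefficients of $Q^\infty_{g,a}$ in $b$ are nonnegative. The coefficient of $b^{2g}$ in $Q^\infty_{g,0}(\mathbf j)$ is positive whenever $j_1\ne0$.
\end{lemma}
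\begin{proof}
Repeat the Riemann sum argument with the coefficients (\ref{k1}). Their jumps are integrated out whenever a summation remains. No summation remains only if every index $p,q$ belongs to a factor $L$ taken directly from (\ref{base}). This forces $g=1$ and gives the stated exception.

For the last assertion, retain only the $\mathsf B$ term at each step, and retain only $b\one_{k\text{ even}}$ in (\ref{base}). For $k>0$, the symmetrized $\mathsf B$ has a positive scaling limit on $0<p<k+|j|$. By induction, the retained part of $P^\infty_{g,1,0}$ is a positive multiple of $b^{2g}$ for all $k>0$. Use (\ref{k1}) at the last step.
\end{proof}

\section{Calculation of asymptotics for an arbitrary set of valences}

In this section we prove Theorem \ref{T2}. Put
\[
h_\pm=h(\alpha_\pm),\qquad \delta=1-s^2/s_c^2,\qquad \kappa=-\sqrt z\,h'(\alpha_+),\qquad \nu=1+u/\sqrt z,
\]
where $\kappa$ and $\nu$ are evaluated at $s_c$. Then $\gamma^5=12\kappa/(z^4\nu^5)$. Let $\varepsilon=2$ if every element of $D$ is even, and let $\varepsilon=1$ otherwise.

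\subsection{Outline of the calculation}

The series $m_g$ contains only powers $s^{2n}$ with $\gcd(D)\mid2n$. As a function of $s^2$, it is therefore invariant under a rotation group of order $\gcd(D)/\varepsilon$. In section 4.2 we show that it is analytic on the closed disc $|s|\le s_c$ away from the orbit of $s_c^2$. In section 4.3 we show that $h$ has a zero at $X=2\cosh\eta$, where
\begin{align}
\eta\sim(3\nu\delta/\kappa)^{1/4}\qquad\text{as }\delta\to0,\quad|\arg\delta|<\pi. \label{eta}
\end{align}
In section 4.4 we show that, for $g\ge1$ and in the same region,
\begin{align}
m_g&\sim2\varepsilon\nu\,c_g\,z^{2-2g}\kappa^{1-2g}\,\eta^{6-10g}
\sim\tfrac23\,\varepsilon\,c_g\,54^{1-g}\,\gamma^{5(g-1)/2}\,\delta^{(3-5g)/2}, \label{sing}\\
c_g&=\frac12\sum_a\int Q^\infty_{g,a}(\mathbf j,\mathbf l)\prod_i\frac{e^{-|j_i|}}2\prod_i\frac{e^{-|l_i|}}{|l_i|}\,d\mathbf j\,d\mathbf l . \nonumber
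\end{align}
Here $c_g$ should be read as $c_g+o(1)$ if it vanishes. The transfer theorem for finitely many singularities \cite[Theorem VI.5]{FS} then gives (\ref{gao}) with
\begin{align}
\tau_g=\frac{2\cdot54^{1-g}\,c_g}{3\,\Gamma\big((5g-3)/2\big)}. \label{tau}
\end{align}
Section 4.5 treats $g=0,\frac12$ and identifies the constants.

\subsection{Location of the singularities}

Let $\langle\cdot\rangle$ denote the average over $\theta$, with $\lambda=u+2\sqrt z\cos\theta$. Equations (\ref{uz}) are equivalent to $\mathcal F_+=\mathcal F_-=0$, where
\[
\mathcal F_\pm=\big\langle(1\pm\cos\theta)V'\big\rangle\mp z^{-1/2}.
\]
Integration by parts gives $h_\pm=\langle(1\pm\cos\theta)V''\rangle$ and $\langle V'\cos\theta\rangle=2\sqrt z\,\langle V''\sin^2\theta\rangle$. Also $s\partial_sV'=(\lambda V')'-2\lambda$. Hence, at a solution,
\begin{align}
\frac{\partial\mathcal F_\pm}{\partial\alpha_\pm}=h_\pm,\qquad
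\frac{\partial\mathcal F_\pm}{\partial\alpha_\mp}=0,\qquad
s\frac{\partial\mathcal F_+}{\partial s}=\alpha_+h_+-2(u+\sqrt z). \label{jac}
\end{align}
In particular
\begin{align}
h_+\Big(1+s\frac d{ds}\Big)\alpha_+=2(u+\sqrt z), \label{edge}
\end{align}
which is a form of the edge Toda equations in \cite[Section 7]{W}.

The second equation in (\ref{uz}) has the form $z(1-E)=1$, where the series $E$ has nonnegative coefficients. So $u$ and $\sqrt z$ have nonnegative coefficients in $s$, and $1-h$ has nonnegative coefficients in $s$ and $T^{\pm1}$.

The implicit function theorem gives $s_c>0$. Equation (\ref{edge}) and positivity of the coefficients give $1-h_+<1$ on $[0,s_c)$. On that interval $\langle\lambda^j\rangle\ge0$ for all $j$, and $\langle\lambda^j\rangle\ge c\,\alpha_+^j/\sqrt{j+1}$ for even $j$. Thus (\ref{h}) gives
\begin{align}
\sum_{d\in D,\ d\ge2}q_d\sqrt d\,s^d\alpha_+^{d-2}\le C \label{apriori}
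\end{align}
with an absolute constant $C$.

Since $\alpha_+\ge2$ and some $d\ge3$ occurs, both $s_c$ and $\alpha_+(s_c)$ are finite. If $D$ is infinite, (\ref{apriori}) also forces $s_c\alpha_+(s_c)<1$. In all cases, $V$ is analytic in a neighborhood of $\{|s|\le s_c,\ |\lambda|\le\alpha_+(s_c)\}$. The series $u$, $\sqrt z$ and $E$ converge on $|s|\le s_c$, and $z\ne0$ there.

By Pringsheim's theorem, the Jacobian $h_+h_-$ vanishes at $s_c$. Since $|1-h_-|\le1-h_+\le1$, we conclude that $h_+(s_c)=0$.

Suppose $h=0$ at a point with $|s|\le s_c$ and $|T|=1$. By the triangle inequality, $|s|=s_c$ and every monomial of $1-h$ is positive. For $d\in D$ with $d\ge3$, the monomials $t_dT^{d-2}$ and $t_dT^{d-4}$ occur. If $1\in D$ then $t_1t_dT^{d-3}$ occurs, and if $2\in D$ then $t_2$ occurs. Therefore
\begin{align}
T=\pm1,\qquad t_dT^d>0\quad\text{for all }d\in D. \label{zeros}
\end{align}
This places $s^2$ in the orbit of $s_c^2$.

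At any other point of the closed disc, (\ref{jac}) shows that $u$ and $\sqrt z$ are analytic. There $h$ has positive real part on $|T|=1$. So $G_j$ and $L_j$ are analytic near that point and decay exponentially in $|j|$. By (\ref{main}) and (\ref{Qbound}), $m_g$ is analytic there.

\subsection{Justification of formula (\ref{eta})}

If $\varepsilon=1$, then $h_-(s_c)\ne0$ by (\ref{zeros}), and we solve $\mathcal F_-=0$ for $\alpha_-$. If $\varepsilon=2$, then $\alpha_-=-\alpha_+$. In either case, (\ref{jac}) allows us to solve $\mathcal F_+=0$ for $s$ as an analytic function of $\alpha_+$ near the critical point. Its derivative is
\begin{align}
\frac{ds}{d\alpha_+}=\frac{s\,h_+}{2(u+\sqrt z)-\alpha_+h_+}. \label{ds}
\end{align}

The representation $h(\lambda)=\frac1{2\pi i}\oint\frac{V'(y)\,dy}{(y-\lambda)R(y)}$ gives
\[
\frac{\partial h_+}{\partial\alpha_+}=\frac32h'(\alpha_+),\qquad \frac{\partial h_+}{\partial\alpha_-}=\frac{h_+-h_-}{2(\alpha_+-\alpha_-)}.
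\]
At the critical point $ds/d\alpha_+=0$. Moreover $d\alpha_-/d\alpha_+=0$ there if $\varepsilon=1$, and $h_+=h_-$ if $\varepsilon=2$. So only the first of these derivatives contributes to $dh_+/d\alpha_+$. Note that $\kappa>0$ by (\ref{h}). With $\zeta=\alpha_+(s_c)-\alpha_+$, we obtain
\begin{align}
h_+\sim\frac{3\kappa}{2\sqrt z}\,\zeta,\qquad \delta\sim\frac{3\kappa}{4z\nu}\,\zeta^2. \label{fold}
\end{align}

Hence $u$, $z$ and $h$ are analytic in $\delta^{1/2}$, and $h_+\sim(3\kappa\nu\delta)^{1/2}$. At $s_c$ the zero $X=2$ of $h$ is simple, with $\partial_Xh=-\kappa$. It moves to $X=2\cosh\eta$ with $\eta^2\sim h_+/\kappa$. This proves (\ref{eta}).

\subsection{Justification of formula (\ref{sing})}

By (\ref{zeros}), the only zeros of $h$ near $X\in[-2,2]$ are $2\cosh\eta$ and, if $\varepsilon=2$, its negative. By (\ref{eta}) we have $|\arg\eta|<\pi/3$ for small $\delta$. We use
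\[
\frac1{2\cosh\eta-X}=\sum_{j\in\Z}\frac{e^{-\eta|j|}}{2\sinh\eta}\,T^j,\qquad
-\log(2\cosh\eta-X)=-\eta+\sum_{l\ne0}\frac{e^{-\eta|l|}}{|l|}\,T^l .
\]
Let $\pi_j=1$ if $\varepsilon=1$, and let $\pi_j=1+(-1)^j$ if $\varepsilon=2$. For some $\rho<1$ and all $l\ne0$, it follows that
\begin{align}
G_j=\big(1+O(\eta)\big)\,\pi_j\,\frac{e^{-\eta|j|}}{2\kappa\eta}+O(\rho^{|j|}),\qquad
L_l=\pi_l\,\frac{e^{-\eta|l|}}{|l|}+O(\rho^{|l|}). \label{GL}
\end{align}
The remainder in $L_l$ is analytic in $\delta^{1/2}$.

Insert (\ref{GL}) into (\ref{main}). The sum converges, so $m_g$ continues analytically to the slit neighborhood of $\delta=0$. By (\ref{Qbound}), the remainders contribute $O(|\eta|^{7-10g})$. The main term is a Riemann sum of mesh $|\eta|$. It converges by Lemma \ref{Qlim} and dominated convergence. Homogeneity of $Q^\infty_{g,a}$ shows that the limiting integral is proportional to $\eta^{6-10g}$, first for real $\eta$ and then by analytic continuation.

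It remains to account for parity. If $\varepsilon=1$, the restriction to odd sums gives the factor $\frac12$ in $c_g$, and $G^*$ gives the factor $2\nu$. If $\varepsilon=2$, then $u=0$, the index $j_1$ is odd, and all other indices are even. Each weight $\pi_j=2$ compensates for the restriction of its index to one parity class. The sum of the indices is then automatically odd, so the result doubles. This proves (\ref{sing}).

\subsection{The sphere, the projective plane, and the constants}

For $g=\frac12$, Theorem \ref{T1} and (\ref{GL}) give
\[
m_{1/2}=\text{const}-2\varepsilon\nu bz\,\eta+O(\eta^2).
\]
The singular term is that of (\ref{sing}) with $c_{1/2}=-b$. So (\ref{gao}) and (\ref{tau}) hold in this case too.

For $g=0$, the identity $\N_0(2,2,\mathbf d)=(2n+2)\N_0(2,\mathbf d)$, together with (\ref{base}) and (\ref{fold}), gives
\[
\Big(2+s\frac d{ds}\Big)w_{0,1}(\lambda^2)=w_{0,2}(\lambda^2,\lambda^2)=2z^2+4u^2z=\text{const}-8\varepsilon\gamma^{-5/2}\delta^{1/2}+O(\delta).
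\]
This proves (\ref{gao}) with $\tau_0=2/\sqrt\pi$.

The polynomials $\tau_g$ do not depend on $D$ or $q$. To identify them, take $q_d=1$ for all $d\ge1$. With $U=su$, equations (\ref{uz}) and (\ref{h}) are solved by
\[
s^2=U(1-3U),\qquad z=\frac{1-2U}{1-3U},\qquad h=1-\frac U{1-s\lambda}.
\]
The critical point is $U=\frac16$, where $s_c^{-2}=12$ and $\gamma=1$. Comparison with (\ref{BC}) completes the proof of Theorem \ref{T2}. \qed

\section{Extraction of coefficients for prescribed bounded valences}

In this section $D\subset\{3,4,\dots\}$ is finite. We prove Theorem \ref{T3} by applying the saddle point method to the weights $q$.

\subsection{Dependence on the weights}

The local analysis of section 4 is stable when $q$ varies in a small complex neighborhood of a positive vector. Indeed, the critical point of $s(\alpha_+)$ is nondegenerate by (\ref{fold}), so it moves analytically. By (\ref{ds}), $h_+$ still vanishes there. Away from the singular points, the nonvanishing of $h$ persists by compactness. Hence $s_c(q)$, $\gamma(q)$ and the critical values of $u$ and $z$ are analytic in $q$, and (\ref{gao}) holds uniformly in such a neighborhood.

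\begin{lemma}\label{conc}
As a function of $(\log q_d)_{d\in D}$, $\log s_c$ has negative second derivative in every real direction $\varphi$ that is not proportional to $(d)_{d\in D}$.
\end{lemma}
\begin{proof}
Let $u_*,z_*$ be the critical values at the given $q$, and put
\[
\Lambda(t,u,z)=\frac{u_*}u\sum_dt_d[T^0]\lambda^{d-1}+\frac{\sqrt{z_*}}z\Big(1+\sqrt z\sum_dt_d[T^1]\lambda^{d-1}\Big).
\]
If all valences are even, omit the first term and set $u=0$. Then $\Lambda$ is a sum of positive Laurent monomials $\mu$, and it is constant on solutions of (\ref{uz}). At the critical point, its gradient in $(u,z)$ is that of $-\mathcal F_+$, which vanishes by (\ref{jac}).

Replace $q_d$ by $q_de^{y\varphi_d}$, follow the critical point, and differentiate twice in $y$. We get
\[
0=\sum_\mu\mu\,\big((\log\mu)'\big)^2+(\log s_c)''\sum_dd\,t_d\,\frac{\partial\Lambda}{\partial t_d}.
\]
The last sum is positive. Suppose the first sum vanishes. The monomial $1/z$ gives $z'=0$. If $u$ is present, the monomials $t_du^{d-2}$ and $t_du^{d-4}z$ then give $u'=0$. Hence $t_d'=0$ for all $d$, which means that $\varphi_d=-d\,(\log s_c)'$.
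\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Maximizing $\prod q_d^{v_d}$ over critical weights is the same as maximizing
\[
\sum_dv_d\log q_d+2n\log s_c(q),
\]
which is invariant under $q_d\mapsto y^dq_d$. Critical weights are bounded above by (\ref{apriori}). Since $v_d\ge cn$, a maximizer $q^*$ exists and stays in a fixed compact subset of $(0,\infty)^D$. It is unique by Lemma \ref{conc}.

Extract the coefficient of $\prod q_d^{v_d}$ from $[s^{2n}]m_g$ by integrating over the torus $q_d=q_d^*e^{i\varphi_d}$. The integrand is invariant under the circle subgroup $\{\varphi_d=d\psi\}$.

Outside a neighborhood of this subgroup, condition (\ref{zeros}) cannot hold. The argument of section 4.2 then makes $m_g$ analytic and uniformly bounded on a disc of radius greater than one. So this region contributes an exponentially small amount.

Near the subgroup we use the uniform version of (\ref{gao}). On the quotient torus, the exponent
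\[
-2n\log s_c(q^*e^{i\varphi})-i\sum_d v_d\varphi_d
\]
is stationary at $\varphi=0$. Its Hessian there is real and negative definite by Lemma \ref{conc}. The resulting Gaussian integral is positive and does not depend on $g$. The ratio $\N_g/\N_0$ is therefore asymptotically the ratio of the amplitudes in (\ref{gao}) at $q^*$. \qed

\section{Special case of even valences}

We first extract coefficients from (\ref{main}) exactly. The result is an integral of an expectation, and its limit gives Theorem \ref{T4}.

\subsection{A slicings formula for every surface}

Let $a_k=\binom{2k-1}k$. For even valences we have $u=0$, and (\ref{uz}), (\ref{h}) become
\begin{align}
z=x+\sum_kt_{2k}\,a_kz^k,\qquad 1-h=\sum_kt_{2k}\,ka_k\,z^{k-1}\,\E\,(X/2)^{2H^{(k)}}. \label{even}
\end{align}
Here $H^{(k)}$ is a random integer with law
\[
\mathbb P\big(H^{(k)}=k-1-i\big)=\frac1{ka_k}\binom{2i}i4^{k-1-i},\qquad 0\le i\le k-1 .
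\]
The coefficients of $(1-4y)^{-3/2}$ and $(1-4y)^{-5/2}$ show that this is a probability law with mean $\frac23(k-1)$. As $k\to\infty$, the variable $H^{(k)}/k$ converges in law to $1-U^2$, with $U$ uniform on $[0,1]$. Note that $(X/2)^{2H}$ is the generating function in $T$ of a simple random walk after $2H$ steps.

Given $y_1,\dots,y_m>0$ with sum $y$, make the following independent choices.
\begin{itemize}
\item Put each vertex $i$ in the group $J_j$ with probability $k_iy_j/(1+k_iy)$. With the remaining probability, put it in no group.
\item Give each vertex $i$ a copy of $H^{(k_i)}$. Let $H_j$ be the sum of these copies over $J_j$.
\item Let $Z_j$ be the position of a simple random walk after $2H_j$ steps.
\end{itemize}
Set $Y_j=\sum_{i\in J_j}(k_i-1)$ and $Y=\sum_jY_j$.

For $g\ge1$, let $Q^*_{g,a}(j_1,\dots)=Q_{g,a}(j_1+1,\dots)+Q_{g,a}(j_1-1,\dots)$. Also let $Q^*_{1/2,0}=b$ and $Q^*_{1/2,1}(l)=b\,\one_{|l|=2}$.

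\begin{lemma}
Let $g\ge\frac12$ and $F=2-2g+n-v\ge1$. With $m=2g-1+a$,
\begin{align}
\frac{\N_g(\mathbf d)}{\N_0(\mathbf d)}=\frac{(F+2g)!}{2\,F!}\sum_{a=0}^{2g}\int_{\mathbb R_+^m}\frac{\prod_i(1+k_iy)}{(1+y)^{n+1}}\;
\E\Big[(Y+2-2g)\,Q^*_{g,a}(Z_1,\dots,Z_m)\Big]\frac{dy_1\cdots dy_m}{y_{2g}\cdots y_m}. \label{slice}
\end{align}
The denominator is $1$ when $a=0$. When $m=0$, the integral means evaluation at $y=0$.
\end{lemma}
\begin{proof}
Set $t_{2k}=\sum_{i:k_i=k}\epsilon_i$. The coefficient of $x^F\epsilon_1\cdots\epsilon_v$ in $m_g$ is $2n\,\N_g(\mathbf d)/\prod_i2k_i$.

In Theorem \ref{T1}, expand each $1/h$ and each $-\log h$ in powers of $1-h$, using (\ref{even}). Let $J_j$ be the set of vertices that appear explicitly in the $j$th factor, and let $J$ be the union of these sets. A factor $G$ contributes $|J_j|!$, and a factor $L$ contributes $(|J_j|-1)!$. In the second case $J_j$ is nonempty, since the kernel vanishes at $l=0$. The vertices in $J$ contribute
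\[
\prod_{i\in J}k_ia_{k_i}\cdot\E\big[Q^*_{g,a}(\mathbf Z)\mid J_1,\dots,J_m\big].
\]

The other vertices must come from the remaining factor $z^A$, where $A=Y+2-2g$. By Lagrange inversion they contribute
\[
A\,\frac{(F+v-|J|-1)!}{F!}\prod_{i\notin J}a_{k_i}.
\]
Since $F+v=n+2-2g$, Dirichlet's integral gives
\[
(F+v-|J|-1)!\prod_{j<2g}|J_j|!\prod_{j\ge2g}(|J_j|-1)!=n!\int_{\mathbb R_+^m}\frac{\prod_jy_j^{|J_j|}}{(1+y)^{n+1}}\,\frac{dy_1\cdots dy_m}{y_{2g}\cdots y_m}.
\]
Now sum over $J_1,\dots,J_m$ and divide by (\ref{tutte}).
\end{proof}

\subsection{Limit of the integrand}

Replace each $y_j$ by $y_j/\sigma$, and put $\vartheta_0^2=1-\sum_{i\ge1}\vartheta_i^2$. The deterministic weight in (\ref{slice}) is $(1+y/\sigma)^{-1}$ times
\[
\prod_i\frac{1+k_iy/\sigma}{(1+y/\sigma)^{k_i}}=\exp\bigg(-\int_0^y\sum_i\frac{k_i(k_i-1)}{\sigma^2}\,\frac{t\,dt}{(1+k_it/\sigma)(1+t/\sigma)}\bigg).
\]
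It converges to
\[
W_\vartheta(y)=e^{-\vartheta_0^2y^2/2}\prod_{i\ge1}(1+\vartheta_iy)e^{-\vartheta_iy}.
\]
Since $k_i\le2\sigma$, the weight is at most $C(1+y/\sigma)^{-\sigma/3}$. This bound decreases in $\sigma$. So for any fixed $M$, the weight is at most $C_M(1+y)^{-M}$ once $\sigma$ is large.

Next we find the limit of the random variables. Put each $i\ge1$ in $\mathcal J_j$ with probability $\vartheta_iy_j/(1+\vartheta_iy)$, independently. Take independent uniform variables $U_i$ and standard normal variables $N_j$. Define
\[
\mathcal Y=\vartheta_0^2y+\sum_j\sum_{i\in\mathcal J_j}\vartheta_i,\qquad
\mathcal H_j=\tfrac23\vartheta_0^2y_j+\sum_{i\in\mathcal J_j}\vartheta_i(1-U_i^2),\qquad
\mathcal Z_j=\sqrt{2\mathcal H_j}\,N_j .
\]
Then $(Y/\sigma,H_j/\sigma,Z_j/\sqrt\sigma)$ converges jointly in law to $(\mathcal Y,\mathcal H_j,\mathcal Z_j)$.

To see this, fix $K$. The contributions of the first $K$ vertices converge individually. The contributions of the others to $Y_j/\sigma$ and $H_j/\sigma$ have variance at most $y_jk_{K+1}/\sigma$. Their means tend to $\vartheta_0^2y_j$ and $\frac23\vartheta_0^2y_j$ when first $\sigma\to\infty$ and then $K\to\infty$. The central limit theorem for the walks gives the limit of $Z_j/\sqrt\sigma$.

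Finally, $Y_j/\sigma$ is a sum of independent variables in $[0,1]$ with total mean at most $y_j$. Also $H_j\le Y_j$. Hence, for every integer $p\ge1$,
\begin{align}
\E\,(Y_j/\sigma)^p+\E\,(Z_j/\sqrt\sigma)^{2p}\le C_p\,(y_j+y_j^p). \label{mom}
\end{align}

\subsection{Proof of Theorem \ref{T4}}

Since $\sigma^2\le2(n-v)^2$, we have $n-v\to\infty$. Thus $(F+2g)!/F!\sim(n-v)^{2g}$.

Let $g\ge1$, and consider the random variable $\sigma^{1-3g}(Y+2-2g)\,Q^*_{g,a}(\mathbf Z)$. All $Z_j$ are even, and $\mathcal Z$ almost surely avoids the exceptional set of Lemma \ref{Qlim}. So this variable converges in law to $2\mathcal Y\,Q^\infty_{g,a}(\mathcal Z)$. By (\ref{Qbound}), (\ref{mom}) and H\"older's inequality, its $L^2$ norm is at most
\[
C(1+y)^C\prod_{j\ge2g}y_j^{\,c}
\]
for some $c>0$. This gives uniform integrability, and it makes the factors $1/y_j$ integrable at zero. The rescaling of the $y_j$ contributes $\sigma^{1-2g}$. By dominated convergence,
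\[
\Psi_g(\vartheta;b)=\sum_{a=0}^{2g}\int_{\mathbb R_+^m}W_\vartheta(y)\,\E\big[\mathcal Y\,Q^\infty_{g,a}(\mathcal Z)\big]\,\frac{dy_1\cdots dy_m}{y_{2g}\cdots y_m}.
\]

Now let $g=\frac12$. The term $a=0$ is negligible. For $a=1$ we use
\[
\mathbb P\big(|Z_1|=2\mid H_1\big)=2\binom{2H_1}{H_1+1}4^{-H_1}.
\]
This is asymptotic to $2/\sqrt{\pi H_1}$, is at most $C(1+H_1)^{-1/2}$, and vanishes if $Y=0$.

The probabilities in the law of $H^{(k)}$ increase on $\{0,\dots,k-1\}$. So $H^{(k)}$ dominates the uniform law on this set, and $\E e^{-tH^{(k)}}\le(1+ct(k-1))^{-1}$ for $0\le t\le1$. It follows that $\E[e^{-tH_1}\mid J_1]\le(1+ctY)^{-1}$ on this range. Integrating against $t^{-1/4}e^{-t}\,dt$, and using monotonicity for $t>1$, gives
\[
\E\big[(1+H_1)^{-3/4}\mid J_1\big]\le C\,(1+Y)^{-3/4}.
\]

Hence $\sigma^{-1/2}(Y+1)\,\mathbb P(|Z_1|=2\mid H_1)$ has $L^{3/2}$ norm at most $C\sqrt y$. The event $Y\le\epsilon\sigma$ contributes $O(\sqrt\epsilon)$ to its mean. Also $\mathcal H_1>0$ almost surely on $\{\mathcal Y>0\}$. Dominated convergence gives
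\[
\Psi_{1/2}(\vartheta;b)=b\int_0^\infty W_\vartheta(y)\,\E\bigg[\frac{\mathcal Y\,\one_{\mathcal Y>0}}{\sqrt{\pi\mathcal H_1}}\bigg]\frac{dy}y .
\]

To evaluate $\Psi_g(0;b)$, take all $k_i=2$. Then $(n-v)^2\sigma=n^{5/2}/4$. Theorem \ref{T2} with $D=\{4\}$ has $z=2$, $\kappa=\frac23$ and $\gamma^5=\frac12$. It gives $\Psi_g(0;b)=2^{3g/2}\tau_g/\tau_0$, as claimed.

For every $\vartheta$, the event $\mathcal Z_1\ne0$ has positive probability, and $\mathcal Y>0$ on it. By Lemma \ref{Qlim} and the formula for $\Psi_{1/2}$, we get $\Psi_g(\vartheta;1)>\Psi_g(\vartheta;0)$. Any sequence of lists with $\sigma\to\infty$ has a subsequence along which every $k_i/\sigma$ converges. The two-sided bound follows by contradiction. \qed

\subsection{Proof of Corollary \ref{C1}}

Suppose such a formula exists, and differentiate it with respect to $t_{2k}$ at $t=0$, $x=1$. The left side gives $\N_g(2k)$. On the right side, $\partial_{t_{2k}}u=0$ and $\partial_{t_{2k}}z=a_kx^k$. So $\N_g(2k)/a_k$ is a polynomial in $k$.

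By Theorem \ref{T4} with one vertex, this quantity lies between two positive multiples of $k^{3g-1}$ for large $k$. That is impossible, because $3g-1$ is not an integer. \qed

\begin{thebibliography}{99}
\bibitem{BGH} A. Barhoumi, R. Gharakhloo, N. Hayford, Universal asymptotics and exact enumeration of Eulerian maps, arXiv:2607.14342.
\bibitem{BC} E. A. Bender, E. R. Canfield, The asymptotic number of rooted maps on a surface, J. Combin. Theory Ser. A 43 (1986).
\bibitem{BeCh} O. Bernardi, G. Chapuy, Counting unicellular maps on non-orientable surfaces, Adv. Appl. Math. 47 (2011).
\bibitem{Bet} J. Bettinelli, A bijection for nonorientable general maps, Ann. Inst. Henri Poincar\'e D 9 (2022).
\bibitem{BG} G. Borot, A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, Comm. Math. Phys. 317 (2013).
\bibitem{BMS} A. Brini, M. Mari\~no, S. Stevan, The uses of the refined matrix model recursion, J. Math. Phys. 52 (2011).
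\bibitem{CP} M. Camarri, J. Pitman, Limit distributions and random trees derived from the birthday problem with unequal probabilities, Electron. J. Probab. 5 (2000).
\bibitem{Car} S. R. Carrell, The non-orientable map asymptotics constant $p_g$, preprint (2014).
\bibitem{Ch} G. Chapuy, Asymptotic enumeration of constellations and related families of maps on orientable surfaces, Combin. Probab. Comput. 18 (2009).
\bibitem{CE} L. Chekhov, B. Eynard, Matrix eigenvalue model: Feynman graph technique for all genera, JHEP 12 (2006).
\bibitem{CDO} N. Chidambaram, M. Do{\l}ega, K. Osuga, $b$-Hurwitz numbers from refined topological recursion, preprint (2024).
\bibitem{CDK} G. Collet, M. Drmota, L. D. Klausner, Limit laws of planar maps with prescribed vertex degrees, Combin. Probab. Comput. 28 (2019).
\bibitem{EW} N. M. Ercolani, P. Waters, A PDE approach to the combinatorics of the full map enumeration problem: exact solutions and their universal character, arXiv:1907.08026.
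\bibitem{Ey} B. Eynard, \emph{Counting Surfaces}, Birkh\"auser, 2016.
\bibitem{FS} P. Flajolet, R. Sedgewick, \emph{Analytic Combinatorics}, Cambridge University Press, 2009.
\bibitem{Gao1} Z. Gao, The number of rooted triangular maps on a surface, J. Combin. Theory Ser. B 52 (1991).
\bibitem{Gao2} Z. Gao, The number of degree restricted maps on general surfaces, Discrete Math. 123 (1993).
\bibitem{Gao3} Z. Gao, A pattern for the asymptotic number of rooted maps on surfaces, J. Combin. Theory Ser. A 64 (1993).
\bibitem{GM} S. Garoufalidis, M. Mari\~no, Universality and asymptotics of graph counting problems in non-orientable surfaces, J. Combin. Theory Ser. A 117 (2010).
\bibitem{GJ} I. P. Goulden, D. M. Jackson, Maps in locally orientable surfaces and integrals over real symmetric matrices, Canad. J. Math. 49 (1997).
\bibitem{LC} M. A. La Croix, \emph{The combinatorics of the Jack parameter and the genus series for topological maps}, Ph.D. thesis, University of Waterloo, 2009.
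\bibitem{Mar} C. Marzouk, On scaling limits of random trees and maps with a prescribed degree sequence, Ann. H. Lebesgue 5 (2022).
\bibitem{Nor} P. Norbury, Counting lattice points in the moduli space of curves, Math. Res. Lett. 17 (2010).
\bibitem{Tu} W. T. Tutte, A census of slicings, Canad. J. Math. 14 (1962).
\bibitem{W} P. Waters, Valence independent formula for the equilibrium measure, arXiv preprint (2014).
\bibitem{Xu} J. Xu, Airy limit for the Jack process and topological expansion, arXiv:2609.03532.
\end{thebibliography}

\end{document}
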